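# Phase Retrieval of Every Signal with a Bounded Number of Masks using Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of a complex signal of length $n$ from the Fourier magnitudes of its masked copies by semidefinite programming. Known guarantees either exclude some signals or use a number of masks that grows with $n$. We remove both restrictions. *Two* explicit masks with $2n$ measurements each, or *four* explicit masks with $n$ measurements each, recover *every* signal up to a global phase, and both numbers are optimal for $n\ge 9$. Our main result concerns noise: *24* masks with $n$ measurements each recover all signals simultaneously, with noise amplification at most $n^{O(\log n)}$. Every design with a bounded number of masks amplifies noise by at least a power of $n$.**

***Index Terms*—phase retrieval, coded diffraction, semidefinite programming, uniform recovery, stability**

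## I. Introduction

A detector in a diffraction experiment records the intensity of a Fourier transform and loses its phase. One such pattern does not determine a one-dimensional signal, so the experiment is often repeated with several known masks (see [2] for a survey). Lifting then turns the reconstruction into a semidefinite program, known as PhaseLift ([3], [4]). The guarantees for this program are of two kinds.

*(i) Independent random masks*: A fixed signal is recovered with high probability from $O(\log^4 n)$ masks [5]. This was reduced to $O(\log^2 n)$ in [6] and to $O(\log n)$ by Huang and Li [7], which is optimal in that model. Stability with $O(\log n)$ masks is studied in [8].

*(ii) Designed masks*: Jaganathan, Eldar and Hassibi [1] showed that two masks with $2n$ measurements each, or five masks with $n$ measurements each, recover almost all signals. Related designs appear in [3] and [9]. The exceptional signals matter. If $x[0]=0$, the two masks of [1] give identical data, and their stability bound needs a lower bound on $|x[0]|$.

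Results that cover every signal are known for other algorithms or other measurements. Bandeira, Chen and Mixon [10] use polarization with $O(\log n)$ masks. Three oversampled masks determine every signal [11], and a polynomial is determined up to phase by its modulus on two concentric circles [12]. Bodmann and Hammen [13] give an algorithm for $6n-3$ measurements, with error constants that grow at least exponentially in $n$. Kech [14] gives $5n-6$ vectors, not arising from masks, for which PhaseLift recovers every signal, with an unquantified stability constant.

In this work, we replace "almost all" in [1] by "all", reduce five masks to four, and show that the resulting counts are optimal. Exact recovery alone can be fragile: our two masks amplify noise exponentially for the worst signals. Our main result, Theorem III.4, shows that this can be avoided without letting the number of masks grow. With 24 masks, $O(\log^2 n)$ bits of precision per measurement suffice for every unit-norm signal. We know of no earlier subexponential bound, for any algorithm, that holds for all signals with a bounded number of masks.

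Section II sets up the programs and proves lower bounds. Section III gives the masks and the recovery theorems. Section IV contains examples, and Section V concludes. The recovery theorems are proved in the Appendix.

## II. Convex Formulation of Phase Retrieval

Throughout, $n\ge3$. To $\mathbf x\in\mathbb C^n$ we attach the polynomial $p_{\mathbf x}(z)=\sum_{j=0}^{n-1}x[j]z^j$. A mask is a vector $\mathbf d_l\in\mathbb C^n$ that multiplies the signal entrywise. For a Hermitian matrix $\mathbf X$, put

$$a_l(\mathbf X)[r]=\sum_{j-k=r}d_l[j]\overline{d_l[k]}X_{jk},\qquad b_l(\mathbf X)[r]=\sum_{j-k\equiv r\ (\mathrm{mod}\ n)}d_l[j]\overline{d_l[k]}X_{jk}. \tag{1}$$

Let $\mathcal A(\mathbf X)$ and $\mathcal B(\mathbf X)$ collect these two sets of numbers over all masks and lags.

The power spectrum of the masked signal is $\sum_r a_l(\mathbf{xx}^*)[r]z^r$ on $|z|=1$. Sampling it at the $2n$-th roots of unity is equivalent to knowing $\mathcal A(\mathbf{xx}^*)$. Sampling it at the $n$-th roots of unity is equivalent to knowing $\mathcal B(\mathbf{xx}^*)$.

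Let $\mathcal M$ be $\mathcal A$ or $\mathcal B$. We use the programs of [1]. The noiseless program is

$$\text{find }\ \mathbf X\succeq0\quad\text{subject to}\quad\mathcal M(\mathbf X)=\mathcal M(\mathbf{xx}^*). \tag{2}$$

Given data $\boldsymbol\mu$ with $\|\mathcal M(\mathbf{xx}^*)-\boldsymbol\mu\|_\infty\le\epsilon$, the second program is

$$\text{minimize }\ \operatorname{tr}\mathbf X\quad\text{subject to}\quad\|\mathcal M(\mathbf X)-\boldsymbol\mu\|_\infty\le\epsilon,\ \ \mathbf X\succeq0. \tag{3}$$

We first record what no design can achieve.

**Theorem II.1.**

*(i) One mask with $2n$ measurements does not determine every signal up to a global phase.*

*(ii) For any two masks with $2n$ measurements each, (2) has more than one feasible point for some signal.*

*(iii) For $n\ge9$, three masks with $n$ measurements each do not determine every signal up to a global phase.*

*(iv) For any $L$ masks with entries of modulus at most $1$, there are two orthogonal unit signals whose data differ by at most $1/\lfloor(n-1)^{1/L}\rfloor$ in $\|\cdot\|_\infty$.*

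*Proof:* (i) If some $d[j]=0$, then $\mathbf e_j$ and $0$ have the same data. Otherwise $\mathbf e_0/d[0]$ and $\mathbf e_1/d[1]$ do.

(ii) Choose a real $\mathbf h\ne0$, supported on three indices, with $\sum_j|d_l[j]|^2h[j]=0$ for both masks. After a change of sign, at most one entry is negative. The negative part of $\operatorname{diag}(\mathbf h)$ is then of the form $\mathbf{xx}^*$, and the positive part is a second feasible point.

(iii) By [15], injectivity requires at least $4n-3-2\alpha$ intensity measurements, where $\alpha$ is the number of ones in the binary expansion of $n-1$. This exceeds $3n$ for $n\ge9$.

(iv) Cut $[0,1]^L$ into $\lfloor(n-1)^{1/L}\rfloor^L<n$ equal cubes. Two of the $n$ points $(|d_l[j]|^2)_l$ lie in the same cube. Take the corresponding coordinate vectors. ■

## III. Mask Design for Stable Recovery

We start with noiseless data. Fix $0<\rho<1$ and let

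$$d_1[j]=\rho^j,\qquad d_2[j]=\rho^{2j}. \tag{4}$$

The second mask is the first one applied twice. For $\rho=2^{-1/n}$, all entries lie in $[1/4,1]$.

**Theorem III.1.** *With the masks (4), $\mathcal M=\mathcal A$ and $\epsilon=0$, the unique minimizer of (3) is $\mathbf{xx}^*$, for every $\mathbf x\in\mathbb C^n$. If the all-ones mask is added, $\mathbf{xx}^*$ is the unique feasible point of (2).*

For $n$ measurements per mask, let $\zeta=e^{\mathrm i\pi/n}$, $\tau=1/(4n^2)$ and

$$d_3[j]=1,\qquad d_4[j]=\zeta^j,\qquad d_5[j]=1+\tau j,\qquad d_6[j]=(1-\tau j)\zeta^j. \tag{5}$$

Masks with a linear factor were used for uniqueness on the real line in [16].

**Theorem III.2.** *With the masks (5) and $\mathcal M=\mathcal B$, the unique feasible point of (2) is $\mathbf{xx}^*$, for every $\mathbf x\in\mathbb C^n$.*

Together with Theorem II.1, this gives the least number of masks that recover every signal, for $n\ge9$:

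| | $2n$ measurements per mask | $n$ measurements per mask |
|---|---|---|
| any method | 2 | 4 |
| trace minimization (3) | 2 | 4 |
| feasibility (2) | 3 | 4 |

We now allow noise. The letter $C$ denotes absolute constants.

**Theorem III.3.** *Let $\hat{\mathbf X}$ be a minimizer of (3), with the masks (4) and $\mathcal M=\mathcal A$, or with the masks (5) and $\mathcal M=\mathcal B$. Then $\|\hat{\mathbf X}-\mathbf{xx}^*\|_F\le C_0\epsilon$ for every $\mathbf x$, where $C_0$ depends only on the masks. For the masks (4), if $|p_{\mathbf x}(z)|\ge\gamma\|\mathbf x\|_2>0$ on $\rho^2\le|z|\le1$, then*

$$\|\hat{\mathbf X}-\mathbf{xx}^*\|_F\le C\,n^{10}\rho^{-n}(1-\rho)^{-5}\gamma^{-12}\,\epsilon. \tag{6}$$

To get a good constant for all signals at once, we combine six random vectors using the design (5) in dimension six. Take the masks (5) of length $6$, and let $\mathbf c_1,\dots,\mathbf c_{24}$ be the row vectors

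$$\tfrac1{12}\big(d_l[a]\,e^{2\pi\mathrm i ak/6}\big)_{a=0}^{5},\qquad 3\le l\le6,\quad 0\le k\le5.$$

Let $\mathbf g_0,\dots,\mathbf g_5\in\mathbb C^n$ have independent entries, uniform in the unit disc. The masks are

$$\tilde{\mathbf d}_l=\sum_{a=0}^5c_l[a]\,\mathbf g_a,\qquad 1\le l\le24. \tag{7}$$

Their entries have modulus at most $1$.

**Theorem III.4.** *With probability at least $1-n^{-10}$, the 24 masks (7) satisfy*

$$\|\mathbf X-\mathbf{xx}^*\|_F\le n^{C\log n}\,\|\mathcal B(\mathbf X-\mathbf{xx}^*)\|_\infty \tag{8}$$

*simultaneously for all $\mathbf x\in\mathbb C^n$ and all $\mathbf X\succeq0$. In particular, (2) recovers every signal, and every feasible point of (3) lies within $2n^{C\log n}\epsilon$ of $\mathbf{xx}^*$.*

The proof uses only that the normalized Fourier matrix is unitary with entries of equal modulus. It therefore applies equally to images with $n$ pixels and the multidimensional DFT.

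## IV. Examples

The following analytical examples show the scope of the theorems. We report no simulations.

*Two masks are polynomially stable for most signals.* Let $\rho=1-n^{-4}$ and let $\mathbf x$ be uniform on the unit sphere. At a fixed point of the unit circle, $|p_{\mathbf x}|\le7n^{-2}$ with probability at most $49n^{-4}$. Every point of the annulus $\rho^2\le|z|\le1$ is within $6n^{-7/2}$ of one of $\lceil n^{7/2}\rceil$ equispaced points, and $|p_{\mathbf x}'|\le n^{3/2}$ in the disc. So with probability $1-O(n^{-1/2})$, the bound (6) holds with $\gamma=n^{-2}$.

*The same masks are exponentially unstable for some signals.* Let $p_{\mathbf x_\pm}(z)=((1\pm z)/2)^{n-1}$. The lifts of $\mathbf x_++\mathbf x_-$ and $\mathbf x_+-\mathbf x_-$ differ by at least $2\|\mathbf x_+\|_2\|\mathbf x_-\|_2\ge2/n$. Since $|p_{\mathbf x_+}p_{\mathbf x_-}|\le2^{1-n}$ on the unit disc, their data under (4) differ by at most $2^{3-n}$, for every $\rho$.

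*Independent masks cannot replace (7).* Fix $L$, and draw all mask entries independently from a fixed law. With probability tending to $1$, one of the points $(|d_l[j]|^2)_l\in\mathbb R^L$ is a convex combination of the others. Indeed, if the law of $|d|^2$ has an atom, two points coincide. Otherwise some point has another point in each of the $2^L$ open orthants around it. The corresponding $\mathbf e_j\mathbf e_j^*$ shares its data and trace with another nonnegative diagonal matrix, so both programs fail.

## V. Conclusion

We determined the least number of masks with which the convex programs recover every signal, and showed that 24 masks give a uniform stability constant $n^{O(\log n)}$. Unlike those of [1], our masks are not binary, and we did not optimize the large constants in the exponents. Theorem II.1(iv) forces a constant of order at least $n^{1/L}$ with $L$ masks. We do not know whether a bounded number of masks can attain a polynomial constant.

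## VI. Appendix

Norms of functions on the unit circle use normalized arc length. Unmarked norms are Euclidean norms for vectors and operator norms for matrices. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are in decreasing order. We write

$$\mathbf H=\mathbf X-\mathbf{xx}^*,\qquad \mathbf X=\sum_s\mathbf y_s\mathbf y_s^*,\qquad p=p_{\mathbf x},\qquad q_s=p_{\mathbf y_s}.$$

### A. Proof of Theorem III.1

We show that $\mathcal A(\mathbf H)=0$ and $\operatorname{tr}\mathbf H\le0$ imply $\mathbf H=0$. This proves both claims, because the all-ones mask fixes the trace. The case $\mathbf x=0$ is immediate, so assume $\mathbf x\neq0$.

Put $t=\rho^2$ and $K(z,w)=\sum_{j,k}H_{jk}z^j\bar w^k$. Since $2k=(j+k)-(j-k)$, for $|z|=1$ we have

$$K(z,tz)=\sum_r\rho^{-r}a_1(\mathbf H)[r]z^r,\qquad K(tz,tz)=\sum_ra_2(\mathbf H)[r]z^r. \tag{9}$$

The mean of $K(z,z)$ over the circle is $\operatorname{tr}\mathbf H$.

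Let $u=p(z)$ and $v=p(tz)$. The functional $q\mapsto vq(z)-uq(tz)$ annihilates $p$, so

$$\sum_s|vq_s(z)-uq_s(tz)|^2=|v|^2K(z,z)-2\operatorname{Re}\big(v\bar uK(z,tz)\big)+|u|^2K(tz,tz). \tag{10}$$

By (9), the last two terms vanish. Hence $K(z,z)\ge0$ on the circle. Its mean is at most $0$, so it vanishes identically there, and $\operatorname{tr}\mathbf H=0$.

By (10), each rational function $f=q_s/p$ now satisfies $f(tz)=f(z)$. Its Laurent expansion at $0$ shows that $f$ is constant. Thus $\mathbf X$ is a multiple of $\mathbf{xx}^*$ with the same trace, and $\mathbf H=0$. ■

### B. Proof of Theorem III.2

Suppose $\mathcal B(\mathbf H)=0$. Define real trigonometric polynomials of degree less than $n$ by

$$P_0=\sum_{j,k}H_{jk}z^{j-k},\qquad P_1=\sum_{j,k}\tfrac{j+k}2H_{jk}z^{j-k},\qquad P_2=\sum_{j,k}jk\,H_{jk}z^{j-k}.$$

The masks $\mathbf d_3,\mathbf d_4$ show that $P_0$ vanishes at all $2n$ points $\zeta^k$. So $P_0\equiv0$ and $\operatorname{tr}\mathbf H=0$. This settles the case $\mathbf x=0$, so assume $\mathbf x\ne0$.

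The masks $\mathbf d_5,\mathbf d_6$ then give

$$P_1(\zeta^k)=-(-1)^k\tfrac\tau2P_2(\zeta^k),\qquad0\le k<2n. \tag{11}$$

For polynomials of this degree, the averages over even $k$ and over odd $k$ both equal the mean over the circle. Hence (11) forces $P_2$ to have mean zero.

The discrete Parseval identity and (11) give $\|P_1\|_2=\frac\tau2\|P_2\|_2$. Any trigonometric polynomial of degree less than $n$ satisfies $\|P\|_\infty\le\sqrt{2n}\|P\|_2$, and consequently $\|P\|_2\le\sqrt{2n}\|P\|_1$. Therefore

$$\|P_1\|_\infty\le n\tau\|P_2\|_1. \tag{12}$$

Next we use positivity. Let $\psi=zp'/p$. Since $P_0\equiv0$, both $\sum jH_{jk}z^{j-k}$ and $\sum kH_{jk}z^{j-k}$ equal $P_1$. The functional $q\mapsto zq'(z)-\psi(z)q(z)$ annihilates $p$. So on the circle, away from the zeros of $p$,

$$0\le\sum_s|zq_s'-\psi q_s|^2=P_2-2(\operatorname{Re}\psi)P_1. \tag{13}$$

Summing over the zeros $\beta$ of $p$, with multiplicity,

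$$\operatorname{Re}\psi(z)=\sum_\beta\left(\frac12+\frac{1-|\beta|^2}{2|z-\beta|^2}\right).$$

By the Poisson integral, each summand has $L^1$ norm at most $1$. Thus $\|\operatorname{Re}\psi\|_1\le n-1$.

Since $P_2$ has mean zero, its $L^1$ norm is twice that of its negative part. By (12) and (13),

$$\|P_2\|_1\le4(n-1)\|P_1\|_\infty\le(1-1/n)\|P_2\|_1.$$

Hence $P_2\equiv P_1\equiv0$, and (13) gives $(q_s/p)'=0$ for every $s$. So $\mathbf X$ is a multiple of $\mathbf{xx}^*$ with the same trace. ■

### C. Proof of Theorem III.3

The matrices $\mathbf X-\mathbf{xx}^*$ form the closed cone $\mathcal C$ of Hermitian matrices with at most one negative eigenvalue. By Sections A and B, the continuous function $\|\mathcal M(\mathbf H)\|_\infty+\max(\operatorname{tr}\mathbf H,0)$ is positive on the unit sphere of $\mathcal C$, so it has a positive minimum there. (A similar compactness argument is used in [14].) For a minimizer of (3), we have $\|\mathcal M(\mathbf H)\|_\infty\le2\epsilon$ and $\operatorname{tr}\mathbf H\le0$. The first claim follows by homogeneity.

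For explicit constants we use a version of the dual certificate argument of [4] and [1]. Write $|\mathbf u\wedge\mathbf v|^2=\|\mathbf u\|^2\|\mathbf v\|^2-|\mathbf u^*\mathbf v|^2$.

**Lemma 1.** *Let $\mathbf V_\theta$ be $k\times n$ matrices of norm at most $1$, indexed by a probability space. Let $\|\mathbf x\|=1$ and $\kappa>0$, and suppose that*

$$\mathbb E_\theta|\mathbf V_\theta\mathbf x\wedge\mathbf V_\theta\mathbf y|^2\ge\kappa^2\|\mathbf y\|^2\quad\text{for all }\mathbf y\perp\mathbf x.$$

*Then every $\mathbf X\succeq0$ satisfies $\|\mathbf H\|_F\le6k\kappa^{-5}\eta$, where $\eta=\sup_\theta\|\mathbf V_\theta\mathbf H\mathbf V_\theta^*\|$.*

*Proof:* Note that $\kappa\le1$. Decompose

$$\mathbf H=\alpha\mathbf{xx}^*+\mathbf{xw}^*+\mathbf{wx}^*+\mathbf Y,$$

where $\mathbf w\perp\mathbf x$ and $\mathbf Y\succeq0$ is the compression of $\mathbf X$ to $\mathbf x^\perp$. Drop the index $\theta$, and put $\mathbf u=\mathbf{Vx}$, $\mathbf v=\mathbf{Vw}$ and $\mathbf Q=\|\mathbf u\|^2\mathbf I-\mathbf{uu}^*\succeq0$.

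We have $\mathbf{Qu}=0$ and $\operatorname{tr}\mathbf Q\le k-1$. Applying the hypothesis to the eigenvectors of $\mathbf Y$ gives

$$\kappa^2\operatorname{tr}\mathbf Y\le\mathbb E\operatorname{tr}(\mathbf{QVYV}^*)=\mathbb E\operatorname{tr}(\mathbf{QVHV}^*)\le(k-1)\eta.$$

So $\mathbf V(\mathbf H-\mathbf Y)\mathbf V^*=\alpha\mathbf{uu}^*+\mathbf{uv}^*+\mathbf{vu}^*$ has norm at most $\eta'=k\eta/\kappa^2$.

Multiplying on the left by the projection onto $\mathbf u^\perp$ gives $|\mathbf u\wedge\mathbf v|\le\eta'$. Hence $\|\mathbf w\|\le\eta'/\kappa$, and then $|\alpha|\|\mathbf u\|^2\le3\eta'/\kappa$. The hypothesis implies $\mathbb E\|\mathbf u\|^2\ge\kappa^2$, so $|\alpha|\le3\eta'/\kappa^3$. Finally, $\|\mathbf H\|_F\le|\alpha|+2\|\mathbf w\|+\operatorname{tr}\mathbf Y\le6\eta'/\kappa^3$. ■

To prove (6), scale so that $\|\mathbf x\|=1$. Then $\gamma\le1$ and $|p|\le\sqrt n$ on the circle. For $z$ uniform on the circle, let

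$$\mathbf V_z\mathbf y=(p_{\mathbf y}(z),\,p_{\mathbf y}(tz))^T/\sqrt{2n}.$$

By (9), $|K(z,tz)|$ and $|K(tz,tz)|$ are at most $\eta_0=4n\rho^{-n}\epsilon$. By (10), $K(z,z)\ge-3n\gamma^{-2}\eta_0$. The mean of $K(z,z)$ is at most $0$, so its $L^1$ norm is at most $6n\gamma^{-2}\eta_0$ and its sup norm is at most $12n^2\gamma^{-2}\eta_0$. Therefore $\eta\le30n^2\rho^{-n}\gamma^{-2}\epsilon$.

For $\mathbf y\perp\mathbf x$, the function $f=p_{\mathbf y}/p$ has a Laurent series $\sum f_kz^k$ on $t\le|z|\le1$. Since $|1-t^k|\ge1-t$ for $k\ne0$,

$$\|f(t\,\cdot)-f\|_2\ge(1-t)\|f-f_0\|_2\ge\frac{1-t}{\sqrt n}\|\mathbf y-f_0\mathbf x\|\ge\frac{1-t}{\sqrt n}\|\mathbf y\|.$$

Also, $|\mathbf V_z\mathbf x\wedge\mathbf V_z\mathbf y|\ge\gamma^2|f(tz)-f(z)|/(2n)$. So Lemma 1 applies with $\kappa=\gamma^2(1-t)/(2n^{3/2})$, and (6) follows. ■

### D. Proof of Theorem III.4

The goal is to verify the hypothesis of Lemma 1 for all signals at once. Lemma 2 is the only probabilistic step. Lemma 3 applies it at $O(\log n)$ successive scales. Let $F_{\theta j}=n^{-1/2}e^{2\pi\mathrm i\theta j/n}$ for $0\le\theta,j<n$.

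We use Warren's theorem, in the form that allows zero signs ([17], [18]): *$M$ real polynomials of degree at most $D$ in $N\le M$ real variables take at most $(8eDM/N)^N$ sign patterns in $\{-,0,+\}^M$.*

**Lemma 2.** *With probability at least $1-n^{-10}$, the following holds simultaneously for all $m\ge1$, all index sets $J$ with $m\le|J|\le9m/4$, all $\boldsymbol\xi_j\in\mathbb C^2$ $(j\in J)$, and all $\mathbf v_\theta\in\mathbb C^2$ with nonzero first coordinates. The $n\times|J|$ matrix $T_{\theta j}=F_{\theta j}\mathbf v_\theta^*\boldsymbol\xi_j$ satisfies*

$$\sigma_m(\mathbf T)\le n^{111}\max_a\|\mathbf T\mathbf g_a^J\|_\infty,$$

*where $\mathbf g_a^J$ is the restriction of $\mathbf g_a$ to $J$.*

*Proof:* *Step 1: a net.* Fix $m$ and $J$, a set $\Theta$ of $m$ rows, and a set $I\subseteq J$ of $m$ columns. Call an $m\times|J|$ matrix $\mathbf Z$ *admissible* if its entries have modulus at most $1$ and

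$$\mathbf Z=\mathbf T_{\Theta,I}^{-1}\mathbf T_{\Theta,J}$$

for some $\mathbf T$ of the stated form.

Scaling the rows of $\mathbf T$ does not change $\mathbf Z$, so we may take $\mathbf v_\theta^*=(1,\phi_\theta)$. Then $\mathbf Z$ depends on $4|J|+2m\le11m$ real parameters. By Cramer's rule, $Z_{kj}=\Delta_{kj}/\Delta$, where $\Delta=\det\mathbf T_{\Theta,I}$ and the $\Delta_{kj}$ are polynomials of degree at most $2m$ in these parameters.

Put $h=n^{-110}$. For all entries $(k,j)$ and all integers $|\nu|\le1/h$, consider

$$\operatorname{Re}(\Delta_{kj}\bar\Delta)-\nu h|\Delta|^2,\qquad\operatorname{Im}(\Delta_{kj}\bar\Delta)-\nu h|\Delta|^2.$$

These are at most $6n^{112}$ real polynomials of degree at most $4m$. After padding with dummy variables and polynomials, Warren's theorem bounds the number of their sign patterns by

$$(48n^{112})^{11m}\le n^{1276m}.$$

Two admissible matrices with the same sign pattern differ by at most $2h$ in each entry. Choose one admissible representative for each pattern that has one. This choice does not depend on the $\mathbf g_a$.

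*Step 2: a union bound.* Suppose an admissible $\mathbf Z$ has $\|\mathbf Z\mathbf g_a^J\|_\infty\le nh$ for all six values of $a$. Then its representative $\mathbf Z_0$ satisfies

$$\|\mathbf Z_0\mathbf g_a^J\|_\infty\le3nh\le n^{-108}\quad\text{for all }a.$$

The columns of $\mathbf Z_0$ indexed by $I$ form the identity matrix. Condition on the entries of the $\mathbf g_a$ outside $I$. The displayed event confines each of $6m$ independent entries to a disc of radius $n^{-108}$, so its probability is at most $n^{-1296m}$.

For each $m$ there are at most $n^{5m}$ triples $(\Theta,I,J)$. The total probability is therefore at most $\sum_{m\ge1}n^{-15m}\le n^{-10}$. Outside this event, every admissible $\mathbf Z$, for every triple, satisfies

$$\max_a\|\mathbf Z\mathbf g_a^J\|_\infty>n^{-109}. \tag{14}$$

*Step 3: from $\mathbf Z$ to $\mathbf T$.* We use the maximal volume principle [19]. Assume $\sigma_m(\mathbf T)>0$, and choose $\Theta,I$ to maximize $|\Delta|$. Each $\Delta_{kj}$ is zero or, up to sign, an $m\times m$ minor of $\mathbf T$. So $\mathbf Z$ is admissible.

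An entry of $\mathbf T_{\Theta,I}^{-1}$ equals $\pm\Delta'/\Delta$, where $\Delta'$ is the determinant of an $(m-1)\times(m-1)$ submatrix (with $\Delta'=1$ if $m=1$). If $\Delta'\ne0$, the entries of the Schur complement of this submatrix in $\mathbf T$ are, up to sign, $m\times m$ minors divided by $\Delta'$. Subtracting this complement, padded with zeros, from $\mathbf T$ leaves a matrix of rank $m-1$. Hence $\sigma_m(\mathbf T)\le n|\Delta/\Delta'|$.

So all entries of $\mathbf T_{\Theta,I}^{-1}$ have modulus at most $n/\sigma_m(\mathbf T)$, and

$$\|\mathbf Z\mathbf g_a^J\|_\infty\le n^2\|\mathbf T\mathbf g_a^J\|_\infty/\sigma_m(\mathbf T).$$

Combining this with (14) proves the lemma. ■

For orthonormal $\mathbf x,\mathbf y\in\mathbb C^n$, let $\mathbf r_j=(x[j],y[j])^T$, so that $\sum_j\mathbf r_j\mathbf r_j^*=\mathbf I$. Let $\mathbf G_\theta$ be the $2\times6$ matrix whose column $a$ is $\sum_jF_{\theta j}g_a[j]\mathbf r_j$.

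**Lemma 3.** *On the event of Lemma 2, every orthonormal pair satisfies*

$$\max_\theta\sigma_2(\mathbf G_\theta)\ge\delta_0:=n^{-114-113\log_{9/8}n}.$$

*Proof:* Take any $\delta>\max_\theta\sigma_2(\mathbf G_\theta)$, and choose unit vectors $\mathbf u_\theta\in\mathbb C^2$ with $\|\mathbf u_\theta^*\mathbf G_\theta\|<\delta$. This condition is open, so we may assume that no two of them are parallel.

*Step 1: isotropic position.* We apply Forster's transformation [20], and include the short argument in dimension two. Minimize $\sum_\theta\log\|\mathbf S\mathbf u_\theta\|$ over $\mathbf S\in SL_2(\mathbb C)$.

There is $c>0$ such that every unit vector has inner product of modulus at least $c$ with all but at most one $\mathbf u_\theta$. Applied to a top right singular vector of $\mathbf S$, this gives $\|\mathbf S\mathbf u_\theta\|\ge c\|\mathbf S\|$ for all but at most one $\theta$. In addition, $\|\mathbf S\mathbf u_\theta\|\ge1/\|\mathbf S\|$ for every $\theta$. The sum is thus at least $(n-2)\log\|\mathbf S\|+(n-1)\log c$, so a minimizer $\mathbf S$ exists.

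Put $\mathbf v_\theta=\mathbf S\mathbf u_\theta/\|\mathbf S\mathbf u_\theta\|$. Multiplying $\mathbf S$ on the left by a suitable element of $SU(2)$, we may assume that all first coordinates are nonzero. Differentiating along $e^{\lambda\mathbf B}\mathbf S$, for traceless Hermitian $\mathbf B$, gives $\sum_\theta\mathbf v_\theta^*\mathbf B\mathbf v_\theta=0$. Hence

$$\sum_\theta\mathbf v_\theta\mathbf v_\theta^*=\frac n2\mathbf I. \tag{15}$$

Set $\boldsymbol\xi_j=(\mathbf S^*)^{-1}\mathbf r_j/\|\mathbf S\|$. Then $\mathbf v_\theta^*\boldsymbol\xi_j=\mathbf u_\theta^*\mathbf r_j/(\|\mathbf S\mathbf u_\theta\|\|\mathbf S\|)$, and the denominator is at least $1$. Therefore

$$\Big|\sum_jF_{\theta j}\,g_a[j]\,\mathbf v_\theta^*\boldsymbol\xi_j\Big|\le\delta\quad\text{for all }\theta,a. \tag{16}$$

Let $w_1\ge\dots\ge w_n$ be the norms $\|\boldsymbol\xi_j\|$ in decreasing order, and put $w_s=0$ for $s>n$. Since $\|\mathbf S^{-1}\|=\|\mathbf S\|$, we have $\sum_sw_s^2=\|\mathbf S^{-1}\|_F^2/\|\mathbf S\|^2\ge1$. So $w_1\ge n^{-1/2}$.

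*Step 2: one scale.* For $1\le s\le n$, put $s'=\lfloor9s/8\rfloor+1$. We claim that

$$w_s\le n^{113}\max(\delta,w_{s'}). \tag{17}$$

We may assume $w_s>0$. Let $m=\lceil s/2\rceil$, and let $J$ index the $\min(n,s'-1)$ largest norms. Then $m\le|J|\le9m/4$. Form $\mathbf T$ as in Lemma 2. Removing the indices outside $J$ from (16) gives

$$\|\mathbf T\mathbf g_a^J\|_\infty\le\delta+\sqrt n\,w_{s'}.$$

Let $\mathbf U$ be the $n\times s$ matrix with entries $F_{\theta j}\mathbf v_\theta^*\boldsymbol\xi_j/\|\boldsymbol\xi_j\|$, where $j$ indexes the $s$ largest norms. By (15), each column has squared norm $1/2$. Also $\|\mathbf U\|\le1$, because by unitarity of $\mathbf F$,

$$\|\mathbf U\mathbf f\|^2\le\sum_\theta\Big\|\sum_jF_{\theta j}f_j\frac{\boldsymbol\xi_j}{\|\boldsymbol\xi_j\|}\Big\|^2=\|\mathbf f\|^2.$$

It follows that

$$\frac s2=\|\mathbf U\|_F^2\le(m-1)+s\,\sigma_m(\mathbf U)^2.$$

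Since $m-1\le(s-1)/2$, we get $\sigma_m(\mathbf U)^2\ge1/(2s)$. The matrix $\mathbf T$ contains the columns of $\mathbf U$, each scaled by at least $w_s$. So $\sigma_m(\mathbf T)\ge w_s/\sqrt{2n}$.

Lemma 2 now gives $w_s\le\sqrt{2n}\,n^{111}(\delta+\sqrt n\,w_{s'})$, which implies (17) for $n\ge3$.

*Step 3: iteration.* Start from $s=1$. Since $s'>9s/8$, the index exceeds $n$ after at most $1+\log_{9/8}n$ applications of (17). Hence

$$n^{-1/2}\le w_1\le n^{113(1+\log_{9/8}n)}\,\delta.$$

Thus $\delta\ge\delta_0$. Letting $\delta$ decrease to $\max_\theta\sigma_2(\mathbf G_\theta)$ proves the lemma. ■

We now complete the proof of the theorem. Define $6\times n$ matrices by $(\mathbf V_\theta)_{aj}=F_{\theta j}g_a[j]/\sqrt6$. They have norm at most $1$. For orthonormal $\mathbf x,\mathbf y$,

$$|\mathbf V_\theta\mathbf x\wedge\mathbf V_\theta\mathbf y|=\sigma_1(\mathbf G_\theta)\sigma_2(\mathbf G_\theta)/6.$$

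By Lemma 3, the hypothesis of Lemma 1 holds for every unit $\mathbf x$, with $\theta$ uniform and $\kappa=\delta_0^2/(6\sqrt n)$.

It remains to bound $\mathbf E_\theta=\mathbf V_\theta\mathbf H\mathbf V_\theta^*$ by the data. For a $6\times6$ Hermitian matrix $\mathbf E$, the numbers $\mathbf c_l\mathbf E\mathbf c_l^*$ are, up to a factor $1/144$, its Fourier measurements under the length-six masks (5). By Theorem III.2 and compactness, there is an absolute constant $C_1$ such that

$$\|\mathbf E\|\le C_1\max_l|\mathbf c_l\mathbf E\mathbf c_l^*|$$

whenever $\mathbf E$ has at most one negative eigenvalue. Each $\mathbf E_\theta$ has this property. Moreover, with $b_l$ defined by the masks (7),

$$\mathbf c_l\mathbf E_\theta\mathbf c_l^*=\frac1{6n}\sum_{r=0}^{n-1}b_l(\mathbf H)[r]\,e^{2\pi\mathrm i\theta r/n}.$$

Hence $\|\mathbf E_\theta\|\le C_1\|\mathcal B(\mathbf H)\|_\infty/6$, and Lemma 1 yields

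$$\|\mathbf H\|_F\le6C_1\kappa^{-5}\|\mathcal B(\mathbf H)\|_\infty\le n^{C\log n}\|\mathcal B(\mathbf H)\|_\infty.$$

This is (8) for unit $\mathbf x$. It extends to all $\mathbf x\ne0$ by scaling, and to $\mathbf x=0$ by continuity. ■
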